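\documentclass{article}
\usepackage{times}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\title{Coefficients from Colors: A Short Proof of the\\ ORGEval Isomorphism Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grading a machine-written optimization model often means deciding whether it equals a reference model up to reordering. The ORGEval framework of Wang et al.\ does this with the Weisfeiler--Lehman (WL) test. Its guarantee is a theorem: two symmetric decomposable instances are equivalent exactly when their WL coloring distributions agree. The original proof treats two cases and composes four stages of permutations. We give a short, self-contained proof that examines one graph at a time. Name each node by its color and its group number. Then every entry of the constraint matrix is either forced to be zero or is written in the color of its row or its column, so the coloring distribution determines the instance. The proof covers the full theorem, with arbitrary real coefficients. It also extends to a larger class of instances and leads to a linear-time check of symmetric decomposability once the colors are known.
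\end{abstract}

\section{Introduction}

Linear programs (LPs) and mixed-integer linear programs (MILPs) are now often drafted by large language models, and the drafts must be checked against reference formulations. A correct draft may list its variables and constraints in any order, which makes the check a graph isomorphism problem. The test of \citet{wl} is fast, but in general it can accept graphs that are not isomorphic.

\citet[Theorem~3.1]{orgeval} showed that this error cannot occur when both instances are \emph{symmetric decomposable} (SD), and based their evaluation method ORGEval on this result. Their proof restates the condition in terms of stable partitions and first treats graphs whose colors are all distinct. For the remaining graphs it matches clusters of nodes, brings the constraint matrix to a bordered block form, and composes four stages of row and column permutations. The equality of the entries of the two matrices after these permutations is left implicit.

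In this paper, we compute those entries directly, and this makes the other steps unnecessary. A final WL color stores the total weight from a node to each color class. In an SD graph every edge has an endpoint for which the relevant total has only one term, namely the weight of that edge.

The contributions are the following:
\begin{enumerate}
\item We give one formula that recovers the constraint matrix of an SD instance from its colors (Section~\ref{sec:principle}).
\item We prove the theorem of Wang et al.\ through this formula, using no outside result (Section~\ref{sec:sufficient}; the entire proof is in Appendices~\ref{app:prep} and~\ref{app:proof}).
\item As a by-product, we weaken the hypothesis and reduce its verification to finding connected components (Section~\ref{sec:components}).
\end{enumerate}

\section{Problem Formulation}

This section fixes notation for the setting of \citet{orgeval}.

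\subsection{Definitions for Instances and Equivalence}

\begin{definition}[Instance and Equivalence]
An MILP/LP \emph{instance} $\cP=(A,b,\circ,c,\tau)$ asks to minimize $c^\top x$ subject to $Ax\circ b$. Here $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$, $c\in\mathbb{R}^n$, $\circ\in\{=,<,>,\le,\ge\}^m$, and $\tau\in\{0,1\}^n$ marks the integer variables. We write $\cP_1\sim\cP_2$ if reordering the constraints and the variables turns the data of $\cP_1$ into those of $\cP_2$.
\end{definition}

\begin{definition}[Graph of an Instance]
The graph $\cG$ of $\cP$ has a node $v_i$ with feature $(\text{constraint},b_i,\circ_i)$ for each constraint, and a node $w_j$ with feature $(\text{variable},c_j,\tau_j)$ for each variable. Variable bounds, if present, are added to the features. The weights are $a(v_i,w_j)=a(w_j,v_i)=A_{ij}$, and all other pairs have weight $0$. An \emph{edge} is a pair of nonzero weight.
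\end{definition}

An \emph{isomorphism} is a bijection of nodes that preserves features and weights. Since features separate constraints from variables, this is the same thing as a reordering of constraints and of variables that matches all the data. Thus $\cP_1\sim\cP_2$ means exactly that $\cG_1$ and $\cG_2$ are isomorphic.

\subsection{Definition of the WL Test}

\begin{definition}[WL Coloring]\label{def:wl}
Let $C_0(u)$ be the feature of the node $u$. Round $l\ge1$ assigns the color
\begin{equation}\label{eq:wl}
C_l(u)=\Big(C_{l-1}(u),\ \sum_{z}a(u,z)\,e_{C_{l-1}(z)}\Big),
\end{equation}
where the $e_\gamma$ are linearly independent symbols, one for each possible color $\gamma$. The test stops at a round $L\ge1$ that splits no color class in either input graph. We write $C=C_L$ and call the multiset of the colors $C(u)$ the \emph{coloring distribution} of the graph.
\end{definition}

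This is the weighted-sum test of \citet{chenlp,chenmilp}, used as Algorithm~2 by \citet{orgeval}, with the stopping rule and the no-collision assumption of their Appendix~C.6. Without collisions, hash values are just other names for the colors~\eqref{eq:wl}.

Any $L\ge m+n$ meets the stopping rule. Indeed, two nodes of a class stay together exactly when they send the same total weight to every class. So each partition refines the previous one and is determined by it. At most $m+n-1$ rounds can split a class, and once a round splits none, no later round does.

\section{Methodology}

\subsection{Reconstruction Principle}\label{sec:principle}

We begin with the condition introduced by \citet[Definition~3.1]{orgeval}.

\begin{definition}[Symmetric Decomposable Instance]\label{def:sd}
Let $S_0$ be the set of nodes whose color under $C$ occurs only once in $\cG$. The instance is \emph{symmetric decomposable} if the other nodes can be partitioned into \emph{groups} $S_1,\dots,S_k$, with $k\ge0$, so that
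\begin{enumerate}
\item no color is repeated within a group;
\item the same colors occur in every group;
\item no edge joins two different groups.
\end{enumerate}
Edges with an end in $S_0$ are unrestricted.
\end{definition}

Give the node of color $\alpha$ in $S_i$ the name $(\alpha,i)$. Let $d(\alpha,\beta)$ be the total weight from a node of color $\alpha$ to the nodes of color $\beta$. This number can be read from the two colors without seeing the graph (Appendix~\ref{app:prep}). The proof consists of checking that, for $i\ge j$,
\begin{equation}\label{eq:formula}
a\big((\alpha,i),(\beta,j)\big)=
\begin{cases}
d(\alpha,\beta) & \text{if } j=0 \text{ or } j=i,\\
0 & \text{if } 0<j<i.
\end{cases}
\end{equation}
Example~\ref{ex:bin} illustrates the formula on bin packing.

\subsection{Sufficient Condition for Isomorphism Testing}\label{sec:sufficient}

The right side of~\eqref{eq:formula} involves only the names of the nodes. This gives the theorem, which is proved in Appendix~\ref{app:proof}.

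\begin{theorem}[{\citealp[Theorem~3.1]{orgeval}}]\label{thm:main}
Let $\cP_1$ and $\cP_2$ be symmetric decomposable instances. Their graphs have the same coloring distribution if and only if $\cP_1\sim\cP_2$.
\end{theorem}

Isomorphisms preserve colors and hence the SD property. So a test instance is equivalent to an SD reference exactly when it is SD and has the same coloring distribution. This is the decision rule of ORGEval.

\subsection{Equivalence Evaluation Based on Components}\label{sec:components}

The proof does not need the groups to have equal size, and the groups can be found by a graph traversal. Call an instance \emph{componentwise unfoldable} if no connected component of $\cG-S_0$ contains two nodes of the same color.

\begin{proposition}\label{prop:comp}
\textup{(a)} Theorem~\ref{thm:main} holds for any two componentwise unfoldable instances. \textup{(b)} An instance is SD if and only if it is componentwise unfoldable and all its repeated colors have the same multiplicity.
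\end{proposition}

The proof is in Appendix~\ref{app:comp} and is not needed for Theorem~\ref{thm:main}. Example~\ref{ex:wider} shows that the new class is strictly larger.

\paragraph{Efficiency of the check}
Suppose the colors have been computed and stored as integers in $\{1,\dots,m+n\}$. Count their multiplicities. Then traverse the components of $\cG-S_0$ one at a time, recording for each color the last component in which it appeared. This tests both conditions of part~(b) in time $O(m+n+N)$, where $N$ is the number of nonzero entries of $A$.

\section{Comparison and Analysis}

\paragraph{Steps of the proof}
The isomorphism we obtain is the one \citet{orgeval} construct: it pairs the groups and matches nodes by color. What changes is the proof that it is an isomorphism. Table~\ref{tab:compare} lists the differences.

\begin{table}[ht]
\centering
\caption{The two proofs of Theorem~\ref{thm:main}. Lemma numbers refer to \citet{orgeval}.}
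\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Wang et al.} & \textbf{This paper}\\
\midrule
Output of the WL test & Stable partitions (Lemma~C.2, cited) & One coefficient of~\eqref{eq:wl}\\
SD condition & Restated through stable partitions & Used as defined\\
All colors distinct & Separate argument (Lemma~C.3) & No separate case\\
Repeated colors & Block form, four permutation stages (Lemma~C.4) & Names $(\alpha,i)$\\
Equality of matrix entries & Implicit & Formula~\eqref{eq:formula}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Role of the hypotheses}
The reconstruction is applied to each of the two graphs, so both must satisfy the hypothesis. The stopping rule is used once, in identity~\eqref{eq:sum}. Examples~\ref{ex:both} and~\ref{ex:round} show that the theorem fails if either requirement is dropped.

\section{Conclusion}

The WL test is exact on symmetric decomposable instances because their coloring distributions list all of their data. The multiplicities give the nodes, the colors give the features, and formula~\eqref{eq:formula} gives the constraint matrix. The same holds whenever deleting the uniquely colored nodes leaves components with no repeated color.

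\begin{thebibliography}{99}
\small

\bibitem[Arvind et~al.(2015)]{akrv}
V.~Arvind, J.~K\"obler, G.~Rattan, and O.~Verbitsky.
Graph isomorphism, color refinement, and compactness. arXiv:1502.01255, 2015.

\bibitem[Bamberger(2022)]{bamberger}
J.~Bamberger.
A topological characterisation of Weisfeiler--Leman equivalence classes. arXiv:2206.11876, 2022.

\bibitem[Chen et~al.(2022a)]{chenlp}
Z.~Chen, J.~Liu, X.~Wang, J.~Lu, and W.~Yin.
On representing linear programs by graph neural networks. arXiv:2209.12288, 2022.

\bibitem[Chen et~al.(2022b)]{chenmilp}
Z.~Chen, J.~Liu, X.~Wang, J.~Lu, and W.~Yin.
On representing mixed-integer linear programs by graph neural networks. arXiv:2210.10759, 2022.

\bibitem[Coste et~al.(2026)]{coste}
L.~Coste, M.~Csik\'os, and L.~Viennot.
Color refinement distinguishes connected rooted outerplanar graphs. arXiv:2611.18391, 2026.

\bibitem[Gasse et~al.(2019)]{gasse}
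M.~Gasse, D.~Ch\'etelat, N.~Ferroni, L.~Charlin, and A.~Lodi.
Exact combinatorial optimization with graph convolutional neural networks. In \emph{NeurIPS}, 2019.

\bibitem[ICML(2026)]{icml}
Certified evaluation for LLMs in optimization modeling: From graph isomorphism to formulation isomorphism.
Abstract in the ICML 2026 program, \url{https://icml.cc/virtual/2026/68291}.

\bibitem[Kiefer et~al.(2015)]{kss}
S.~Kiefer, P.~Schweitzer, and E.~Selman.
Graphs identified by logics with counting. arXiv:1503.08792, 2015.

\bibitem[Otto(1997)]{otto}
M.~Otto.
\emph{Bounded Variable Logics and Counting}. Lecture Notes in Logic~9, Springer, 1997.

\bibitem[S\'anchez-Garc\'ia(2018)]{sanchez}
R.~J. S\'anchez-Garc\'ia.
Exploiting symmetry in network analysis. arXiv:1803.06915, 2018.

\bibitem[Wang et~al.(2025)]{orgeval}
Z.~Wang, Z.~Zhu, Z.~Li, C.~Chen, Y.~Han, Y.~Lin, Z.~Lin, A.~Gu, X.~Hu, R.~Sun, and T.~Ding.
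ORGEval: Graph-theoretic evaluation of LLMs in optimization modeling. arXiv:2510.27610, 2025.

\bibitem[Weisfeiler and Leman(1968)]{wl}
B.~Weisfeiler and A.~Leman.
The reduction of a graph to canonical form and the algebra which appears therein.
\emph{Nauchno-Technicheskaya Informatsia}, Ser.~2, no.~9, 12--16, 1968.

\end{thebibliography}

\appendix

\section{Related Work}

\paragraph{Modeling Equivalence Evaluation}
The bipartite encoding of an MILP follows \citet{gasse}. \citet{chenlp,chenmilp} formulated the weighted-sum WL test for it and studied \emph{unfoldable} instances, in which all colors are distinct. The SD condition, Theorem~\ref{thm:main} and the matching of groups by color are due to \citet{orgeval}. A later abstract on ORGEval announces the same guarantee \citep{icml}. We have seen only that abstract, and the proof in the arXiv paper is the only earlier proof we know.

\paragraph{Graphs Identified by Color Refinement}
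\citet{akrv} and \citet{kss} characterize the graphs that color refinement distinguishes from \emph{every} non-isomorphic graph. SD graphs need not have this property (Example~\ref{ex:both}), so Theorem~\ref{thm:main} is not a special case of those characterizations. For $k=0$, our argument is the folklore proof that a stable coloring with distinct colors determines the graph.

\paragraph{Reconstruction from a Quotient}
The numbers $d(\alpha,\beta)$ form the classical quotient matrix of an equitable partition. Building a graph from this matrix and the class sizes is known as inversion \citep{otto,kss}. \citet{coste} use inversion to show that color refinement distinguishes connected rooted outerplanar graphs, and \citet{sanchez} recovers networks with symmetric motifs from an annotated quotient. Our proof applies the same idea to SD graphs, where the inverse is the closed formula~\eqref{eq:formula}. The first step of Appendix~\ref{app:comp} is a weighted form of the known fact that the stable color sets of two connected graphs are equal or disjoint; see \citet[Lemma~B.1]{bamberger}.

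\section{Equivalence Evaluation}

\subsection{Proof Preparation for Theorem~\ref{thm:main}}\label{app:prep}

By~\eqref{eq:wl}, final colors are pairs $\alpha=(\alpha',\alpha'')$ and $\beta=(\beta',\beta'')$. Define $d(\alpha,\beta)$ to be the coefficient of $e_{\beta'}$ in $\alpha''$. This definition does not refer to a graph. For any nodes $u,v$ of one input graph,
\begin{equation}\label{eq:sum}
d\big(C(u),C(v)\big)\;=\sum_{z:\,C_{L-1}(z)=C_{L-1}(v)}a(u,z)\;=\sum_{z:\,C(z)=C(v)}a(u,z).
\end{equation}
The first equality is~\eqref{eq:wl}, and the second holds because round $L$ splits no class.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
An isomorphism preserves $C_0$, and by induction from~\eqref{eq:wl} it preserves every $C_l$. So equivalent instances have the same coloring distribution. For the converse, we recover an SD graph from its distribution.

\emph{Nodes.} Name the node of color $\alpha$ in $S_i$ by $(\alpha,i)$. A color of multiplicity $1$ gives the single node $(\alpha,0)$. By conditions~1 and~2, a color of multiplicity $r\ge2$ occurs exactly once in each group, so it gives the nodes $(\alpha,1),\dots,(\alpha,r)$. The feature of $(\alpha,i)$ is obtained from $\alpha$ by taking the first coordinate $L$ times.

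\emph{Weights.} Let $u=(\alpha,i)$ and $v=(\beta,j)$. Since $a$ is symmetric, we may assume $i\ge j$. If $0<j<i$, then $a(u,v)=0$ by condition~3. Otherwise no node of color $\beta$ other than $v$ is adjacent to $u$: for $j=0$ there is no other such node, and for $j=i>0$ the others lie in groups different from that of $u$. Then~\eqref{eq:sum} reads $d(\alpha,\beta)=a(u,v)$. This proves~\eqref{eq:formula}.

Hence two SD graphs with the same distribution have the same names, with the same features and weights. Matching equal names is an isomorphism, so $\cP_1\sim\cP_2$.
\end{proof}

The same proof works for the variant of the test that records the multiset of pairs (weight, color) over the neighbors of a node, because that multiset determines the sums in~\eqref{eq:sum}.

\subsection{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

\begin{proof}
Let the instance be componentwise unfoldable. We first show that two components $K,K'$ of $\cG-S_0$ that share a color have the same set of colors. Let $u\in K$ and $u'\in K'$ have the same color, and let $v\in K$ be a neighbor of $u$. The color $C(v)$ does not occur in $S_0$, so every neighbor of $u$ of that color lies in $K$ and therefore equals $v$. By~\eqref{eq:sum},
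\[
\sum_{z:\,C(z)=C(v)}a(u',z)=d\big(C(u),C(v)\big)=a(u,v)\ne0 .
\]
So $u'$ has a neighbor of color $C(v)$, and this neighbor lies in $K'$. Repeating the step along paths from $u$ shows that every color of $K$ occurs in $K'$. The reverse inclusion follows by symmetry.

For each color set, number the components having that set $1,2,\dots$, and let the group $S_i$ be the union of all components numbered $i$. No edge joins two different groups, and a color of multiplicity $r\ge2$ occurs exactly once in each of $S_1,\dots,S_r$. Appendix~\ref{app:proof} uses only these two properties of the groups, which proves~(a).

If all repeated colors have the same multiplicity $k$, these groups satisfy Definition~\ref{def:sd}. Conversely, in an SD instance every repeated color has multiplicity $k$, and each component of $\cG-S_0$ lies within one group and so has distinct colors. This proves~(b).
\end{proof}

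\section{Examples}

\subsection{Examples for Reconstruction}

\begin{example}[Bin Packing]\label{ex:bin}
Take $p\ge2$ bins of capacity $B$ and items of distinct positive sizes $s_t$. Minimize $\sum_j y_j$ over binary variables subject to $\sum_t s_tx_{tj}-By_j\le0$ for each bin $j$ and $\sum_jx_{tj}=1$ for each item $t$. The test separates the items but not the bins. So $S_0$ consists of the item constraints, and $S_j$ consists of the constraint and the variables of bin $j$. Let $\alpha$ be the color of $x_{tj}$ and $\beta$ the color of the constraint of item $t$. Then $d(\alpha,\beta)=1$ is the matrix entry, while $d(\beta,\alpha)=p$. This is why~\eqref{eq:formula} reads each weight from the end with the larger index.
\end{example}

\begin{example}[Unequal Multiplicities]\label{ex:wider}
Minimize $x_1+x_2+2(y_1+y_2+y_3)$ over binary variables subject to $x_1+x_2+y_1+y_2+y_3\ge1$. The graph $\cG-S_0$ has no edges, so the instance is componentwise unfoldable. It is not SD, since its repeated colors have multiplicities $2$ and $3$.
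\end{example}

\subsection{Examples for the Hypotheses}

\begin{example}[One SD Instance Is Not Enough]\label{ex:both}
Minimize $x_1+x_2+2y_1+2y_2$ over binary variables subject to $x_1+y_1\le1$, $x_2+y_2\le1$, and
\[
\cP_1:\ \ x_1+y_1\ge1,\ \ x_2+y_2\ge1;
\qquad\qquad
\cP_2:\ \ x_1+y_2\ge1,\ \ x_2+y_1\ge1 .
\]
Both graphs have the same four initial colors, each occurring twice. Every node has one neighbor of each color on the opposite side, so no class ever splits and the distributions agree. The graph $\cG_1$ consists of two $4$-cycles and is SD. The graph $\cG_2$ is an $8$-cycle, so $\cP_1\not\sim\cP_2$.
\end{example}

\begin{example}[The Last Round Is Needed]\label{ex:round}
Give all constraints one feature and all variables another, and let
\[
A_1=\begin{pmatrix}1&2\\3&4\end{pmatrix},\qquad
A_2=\begin{pmatrix}2&1\\2&5\end{pmatrix}.
\]
Both matrices have row sums $3,7$ and column sums $4,6$. After round~1 the colors within each graph are distinct and the two distributions agree, yet the instances are not equivalent. Round~2, which Definition~\ref{def:wl} requires, splits no class. It writes the individual entries into the colors, and the distributions then differ.
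\end{example}

\end{document}
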